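# Worst-Case Settling Time of Hessian Riemannian Flows for Multi-Population Wardrop Equilibrium: Population-Wise Versus Coupled Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian Riemannian flow of Bakaryan, Aoun, de Lima Ribeiro, Hovakimyan and Gomes finds a multi-population Wardrop equilibrium by giving each population its own Legendre function. We show that no cost-independent choice of these functions makes the flow settle in polynomial time. Take two routes, a large number $P$ of populations, and any population-wise Legendre functions with Hessian at least the identity. Then there are affine, strongly monotone, polynomially conditioned costs with nonnegative coefficients for which the error exceeds $1/P$ at some time $t\ge 2^{\lfloor P^{1/50}\rfloor}$. For the entropy and an even initial split, the error exceeds $1/25$. We then give an explicit Legendre function, depending on a target accuracy $\varepsilon$, that couples the populations through two scalars. For strongly monotone Lipschitz costs on any bounded admissible set, its flow converges. It stays within $\varepsilon$ of the equilibrium after a time polynomial in $1/\varepsilon$ and in the size and conditioning of the data.

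## I. Introduction

Cars, buses and trucks share roads but affect and perceive congestion differently. Their traffic is in Wardrop equilibrium when every vehicle uses a route that is cheapest for its own class. Because the interactions need not be symmetric, this equilibrium is described by a variational inequality and usually has no potential.

In [1], the authors solve this inequality with a Hessian Riemannian flow (HRF), building on [2] and [3]. Each population moves on its own subgraph, in the metric given by the Hessian of the entropy of its own currents. The currents remain positive and satisfy Kirchhoff's law without any projection step. For strictly monotone, locally Lipschitz costs, they converge to the equilibrium. Short running times are reported, but no rate is proved. We ask whether the method, with the best possible replacement for the entropy, reaches a given accuracy and *keeps* it after polynomial time.

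Convergence of Hessian dynamics in strictly monotone population games is studied in [4]. In [5], the authors obtain sharp last-iterate rates for Bregman methods under a local strong monotonicity condition. These rates are local, and their constants depend on the solution. The closest negative result is [6]: optimistic follow-the-regularized-leader methods, with all the standard regularizers, have no uniform last-iterate rate in $2\times2$ zero-sum games. See [7] and [8] for refinements. We borrow from [6] the idea that a rarely used action can accumulate a large cost that takes a long time to forget.

Zero-sum games, however, are not strongly monotone. Strong monotonicity dissipates the accumulated cost, and it makes the Euclidean projected dynamics converge exponentially fast [9]. We overcome this dissipation by passing the accumulated cost along a chain of populations with almost no loss. Our positive result uses curved level sets. That curvature stabilizes follow-the-leader methods is known in online learning [10].

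This paper makes two contributions.

- We prove a superpolynomial lower bound on the settling time of **every** population-wise HRF with a normalized, cost-independent metric and a cost-independent initial point (Theorem 1). The Legendre functions may differ between populations, depend on the network, and be arbitrarily steep.
- We show that the population-wise form is the obstruction. For strongly monotone Lipschitz costs on a bounded admissible set, an accuracy-dependent Legendre function with a diagonal plus rank-one Hessian has polynomial settling time (Theorem 2).

Section II presents the model. Section III proves the lower bound, Section IV analyzes the coupled solver, and Section V concludes. We have not optimized the exponents.

## II. Multi-Population Wardrop Model

We use the model of [1].

- Population $r\in\{1,\dots,P\}$ has a subgraph with Kirchhoff matrix $K_r$ and inflow vector $B_r$. Its admissible currents form the set $\mathcal A^r=\{\vartheta^r\ge0:K_r\vartheta^r=B_r\}$.
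- The set $\mathcal A=\prod_r\mathcal A^r\subset\mathbb R^d$ is assumed bounded, as it is for acyclic subgraphs. Its set $\mathcal A^\circ$ of positive vectors is assumed nonempty. We write $\Pi$ for the orthogonal projection onto $L=\prod_r\ker K_r$.
- The map $c:\mathcal A\to\mathbb R^d$ lists the cost of each edge for each population. A point $\bar\vartheta\in\mathcal A$ is a Wardrop equilibrium if $\langle c(\bar\vartheta),\vartheta-\bar\vartheta\rangle\ge0$ for all $\vartheta\in\mathcal A$.

Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 1.** For $\nu\ge2$, the problem is *$\nu$-regular* if $d\le\nu$, $\mathcal A\subset[0,\nu]^d$, $|c|\le\nu$, $c$ is $\nu$-Lipschitz, and
$$\langle c(\vartheta)-c(\vartheta'),\vartheta-\vartheta'\rangle\ge|\vartheta-\vartheta'|^2/\nu\qquad(\vartheta,\vartheta'\in\mathcal A).$$

For such a problem, the variational inequality has exactly one solution on every nonempty compact convex subset of $\mathcal A$ [11].

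**Definition 2.** A *kernel* is a function $h\in C^2(\mathcal A^\circ)$ such that $\nabla^2h\succeq I$ and $|\nabla h|\to\infty$ at the relative boundary of $\mathcal A$, with derivatives taken along $L$. It is *population-wise* if $h(\vartheta)=\sum_rh_r(\vartheta^r)$. Its HRF is
$$\frac{d}{dt}\nabla h(\vartheta)=-\Pi c(\vartheta),\qquad\vartheta(0)=\vartheta_0\in\mathcal A^\circ.\tag{1}$$

The flow of [1] is (1) with $h=\sum_i\vartheta_i\log\vartheta_i$, which is a population-wise kernel when all currents are at most $1$. The condition $\nabla^2h\succeq I$ fixes the unit of time. Some normalization is necessary, because dividing $h$ by a constant speeds up the flow by that constant.

Since $\mathcal A$ is bounded, $\nabla h:\mathcal A^\circ\to L$ is a bijection [12, Theorem 26.5], and its inverse is $1$-Lipschitz. Hence (1) has a unique global solution for Lipschitz costs. The divergence $D(p,\vartheta)=h(p)-h(\vartheta)-\langle\nabla h(\vartheta),p-\vartheta\rangle$ satisfies
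$$\frac d{dt}D(p,\vartheta(t))=-\langle c(\vartheta),\vartheta-p\rangle.\tag{2}$$

**Definition 3.** The *settling time* $T(\varepsilon)$ is the least $T\ge0$ such that $|\vartheta(t)-\bar\vartheta|\le\varepsilon$ for all $t\ge T$, or $\infty$ if there is none.

## III. Population-Wise Wardrop Solvers

We first reduce the flow on two routes to one equation per population. We then construct a chain of rest points and prove that the flow follows it. Constants in $O(\cdot)$ and $\asymp$ are absolute. In particular, they do not depend on the kernel.

### A. Problem Reformulation

The *two-route network* has one entrance and one exit, joined by an upper and a lower route of two edges each. Every population has unit inflow. Let $x_r$ be the current of population $r$ on the upper route, so that $|\vartheta-\vartheta'|=2|x-x'|$.

Let $\mathbb A$ be a $P\times P$ matrix with nonnegative entries, and let $\bar x\in[0,1]^P$. Give each edge the cost vector $\frac14\mathbb AJ$, where $J\in\mathbb R^P$ lists the currents on that edge. Add the constant $\frac12\mathbb A\mathbf 1$ on one upper edge and $\mathbb A\bar x$ on one lower edge. All coefficients are nonnegative, and the upper route cost minus the lower route cost is $\mathbb A(x-\bar x)$. If $P$ is large and
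$$\|\mathbb A\|\le P,\qquad\langle\mathbb Az,z\rangle\ge|z|^2/P\quad(z\in\mathbb R^P),\tag{3}$$
then the problem is $P^2$-regular and its equilibrium is $\bar x$.

For a population-wise kernel, regard $h_r$ as a function of $x_r$, and put $u_r=h_r'(x_r(0))-h_r'(x_r)$. Then $x_r=\chi_r(u_r)$, where $\chi_r:\mathbb R\to(0,1)$ is a decreasing $1$-Lipschitz bijection. Equation (1) becomes
$$\dot u=\mathbb A(x-\bar x),\qquad x_r=\chi_r(u_r),\qquad u(0)=0.\tag{4}$$
We call $u_r$ the *load* of population $r$. It is the accumulated excess cost of the upper route.

### B. Approach

In phase $k$, populations $k$ and $k+1$ will both avoid the upper route while the load passes from the first to the second. The load first travels to populations with smaller equilibrium currents $\delta_k$, where it moves slowly. It then travels to populations with larger ones, where it causes a visible error. The next lemma provides the rest point $q^k$ of each phase. We write $e_j$ for the unit vectors.

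**Lemma 1.** *Let $s\ge20$ be an integer and $4^{-s}\le\delta_\circ\le\delta_1\le1/24$. There are integers $n\ge0$ and $N\in[n+2,6s]$, a matrix $A\in[0,2s]^{(N+1)\times(N+1)}$, a vector $\bar q=(\delta_1,\dots,\delta_N,\frac12)$ and, for $1\le k<N$, numbers $\rho_k\in\{2,\frac12\}$, $\beta_k\in[\delta_k/2,4\delta_k]$ and vectors $q^k$, with the following properties.*

1. *For all $z$, we have $z_1^2\le9s\langle Az,z\rangle$ and $|z|^2+|Az|^2\le\kappa\langle Az,z\rangle$, where $\kappa=O(s^2)$.*
2. *All $\delta_k$ lie in $[\frac38\delta_\circ,\frac1{12}]$, and $\sum_k\delta_k\le1$. Moreover, $\delta_{n+1}\le\delta_\circ$, $\delta_N\ge\frac1{24}$, and $1-5/s\le\rho_k\delta_{k+1}/\delta_k\le1$.*
3. *$A(q^k-\bar q)=v^k:=\beta_k(\rho_ke_{k+1}-e_k)$ and $|q^k-\bar q|_\infty\le6\delta_k\le\frac14$. Also, $q^k_k=q^k_{k+1}=0$, and $q^k_j\ge\delta_j$ for all other $j\le N$.*
4. *Let $k\le N-2$. Then $q^{k+1}_k\le4\delta_k$. For $j\le N$ with $j\ne k$, we have $q^{k+1}_j\le q^k_j$ if $k\ne n$, and $q^{k+1}_j\le2q^k_j$ if $k=n$.*

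*Proof.* Define recursively
$$\beta_k=\frac{\delta_k}{\rho_k/2+1/s},\qquad\delta_{k+1}=\Big(\frac12-\frac{\rho_k}s\Big)\beta_k .$$
Take $\rho_k=2$ until the first index $n+1$ with $\delta_{n+1}\le\delta_\circ$. Then take $\rho_k=\frac12$ until the first index $N\ge n+2$ with $\delta_N\ge\frac1{24}$.

The ratio $\delta_{k+1}/\delta_k$ lies in $[\frac38,\frac12]$ for $k\le n$ and in $[\frac32,2]$ for $k>n$. The corresponding values of $\rho_k\delta_{k+1}/\delta_k$ are $\frac{s-4}{s+1}$ and $\frac{s-1}{s+4}$. This gives property 2 and $N\le2s+\lceil3.5s\rceil+1\le6s$.

Let $S$ be the $N\times N$ matrix with
$$S_{jj}=1/s,\qquad S_{jk}=\operatorname{sgn}(j-k)\,2^{-|j-k|}\quad(j\ne k).$$
Then $\langle Sv,v\rangle=|v|^2/s$, $\|S\|\le3$ and $\|S^{-1}\|\le s$. Set
$$A=\operatorname{diag}(S^{-1},0)+s\mathbf 1\mathbf 1^T .$$
Its entries lie in $[0,2s]$. For $z=(Sv,z_{N+1})$ and $\sigma=\langle\mathbf 1,z\rangle$,
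$$Az=(v,0)+s\sigma\mathbf 1,\qquad\langle Az,z\rangle=|v|^2/s+s\sigma^2 .$$
Since $|Sv|\le3|v|$ and $|z_{N+1}|\le|\sigma|+3\sqrt N|v|$, property 1 follows.

Regarding $v^k$ as a vector in $\mathbb R^N$, set $q^k=\bar q+(Sv^k,-\langle\mathbf 1,Sv^k\rangle)$. Direct multiplication gives
$$(Sv^k)_j=\begin{cases}(1-\rho_k/2)\,\beta_k2^{j-k},&j<k,\\-\delta_j,&j=k,k+1,\\(2\rho_k-1)\,\beta_k2^{k-j},&j>k+1.\end{cases}$$
The first line vanishes for $k\le n$, and the last vanishes for $k>n$. Thus $|Sv^k|_1\le6\delta_k$, and property 3 follows.

For property 4, first note that $q^{k+1}_k\le\delta_k+\frac38\beta_{k+1}\le4\delta_k$. If $k<n$, then $\beta_{k+1}\le\beta_k/2$, so the last line does not increase from $k$ to $k+1$. If $k>n$, then $\beta_{k+1}\le2\beta_k$, so the first line does not increase. If $k=n$, the only other coordinates that increase are $j<n$. They go from $\delta_j$ to at most $\delta_j+\delta_{n+1}\le2\delta_j$. ∎

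### C. Lower Bound

**Theorem 1.** *There is an absolute constant $P_0$ with the following property. On the two-route network with $P\ge P_0$ populations, fix any population-wise kernel and any $\vartheta_0\in\mathcal A^\circ$. Then there is a $P^2$-regular problem for which*
$$T(1/P)\ge2^{\lfloor P^{1/50}\rfloor}.$$
*Each edge cost is an affine function, with nonnegative coefficients, of the currents on that edge. For the entropy kernel and the even initial split, the same bound holds for $T(1/25)$.*

*Proof.* Put
$$s=\lfloor P^{1/50}\rfloor,\qquad Q=s^{12},\qquad Y=4^s,$$
and assume that $s$ is sufficiently large.

**Step 1: kernels that approach the boundary slowly.** Suppose that $\chi_r(2^s)\ge Q^{-2}$ for some $r$. Take $\mathbb A=I$ and $\bar x=0$. Then $|\dot u_r|\le1$, so the error at time $2^s$ is at least $Q^{-2}>1/P$. If $1-\chi_r(-2^s)\ge Q^{-2}$, take $\bar x=\mathbf 1$ instead.

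From now on, assume that neither case occurs. This holds for the entropy with the even split, where $\chi_r(u)=(1+e^{u/2})^{-1}$. We will produce an error larger than $1/25$.

**Step 2: populations with a common scale.** Let $[u]$ be the point of $[-Y,Y]$ nearest to $u$. Define
$$\omega_r=\chi_r(Y),\qquad\psi_r(u)=\chi_r([u])-\omega_r,\qquad m_r=\psi_r(-Y)\in[\tfrac78,1].$$
Put $\tau_r(u)=\psi_r(u)$ for $u>0$ and $\tau_r(u)=m_r-\psi_r(u)$ for $u<0$. Then $0\le\tau_r\le1$, and $\tau_r$ vanishes for $|u|\ge Y$. Let $M_r=\max_u|u|\tau_r(u)$, attained at $u_r^*$.

By the Lipschitz bound, one of $\tau_r(\pm\frac14)$ is at least $\frac3{16}$. By Step 1, $\tau_r(u)<Q^{-2}$ for $|u|\ge2^s$. Therefore
$$\tfrac1{32}\le M_r\le|u_r^*|<Y,\qquad M_r\le Y/Q^2 .$$

Classify the populations by the sign of $u_r^*$ and by the dyadic intervals containing $M_r$ and $|u_r^*|$. There are $O(s^2)$ classes, so one class has at least $9sQ^2+6s+1$ members. Interchanging the routes if necessary, we have, throughout this class,
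$$M\le M_r\le2M,\qquad u_*\le u_r^*\le2u_*,$$
where $\frac1{32}\le M\le u_*\le Y$ and $M\le Y/Q^2$. In particular,
$$\tau_r(u)\le\frac{2M}{|u|},\qquad\int_{\mathbb R}\tau_r=O(sM).\tag{5}$$

For $r$ in the class, put $\gamma_r=M_r/(2u_r^*)^2$, and let $\bar u_r$ minimize $\psi_r(u)+\gamma_ru$ on $[0,\infty)$. The value at $2u_r^*$ is at most $M_r/u_r^*=\psi_r(u_r^*)$. Hence $u_r^*\le\bar u_r\le4u_r^*$. Also $\bar u_r\le Y$, because $\psi_r$ is constant beyond $Y$. Minimality gives
$$\psi_r(u)-\psi_r(\bar u_r)\ge\frac M{16u_*^2}(\bar u_r-u)\qquad(0\le u\le\bar u_r).\tag{6}$$

**Step 3: the costs.** Apply Lemma 1 with
$$\delta_\circ=\frac{Q^2M}{24Y},\qquad\delta_1=\min\Big\{\frac1{24},\frac{Q^2M}{u_*}\Big\}.$$
Its hypotheses follow from the bounds on $M$ and $u_*$. Put $\lambda=(\delta_1u_*/M)^2\in[24^{-2},Q^4]$.

From the class, select $N+1$ *chain* populations, numbered $1,\dots,N+1$, and a disjoint set $\mathcal D$ of $9sQ^2$ *driving* populations. Define $\mathbb A$ and $\bar x$ as follows.

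- On the chain, the diagonal block is $A$, and $\bar x_j=\omega_j+\bar q_j$.
- For $r\in\mathcal D$, set $\mathbb A_{rr}=\lambda$, $\mathbb A_{1r}=\sqrt\lambda/(9sQ)$ and $\bar x_r=\chi_r(\bar u_r)$.
- For every other population, set $\mathbb A_{rr}=1$ and $\bar x_r=x_r(0)$. These populations never move.

All remaining entries are zero. For a chain vector $z$ and a driving vector $\zeta$, the cross term of the quadratic form has absolute value at most
$$\frac{|z_1|}{3\sqrt s}\sqrt\lambda\,|\zeta|\le\tfrac12\big(\langle Az,z\rangle+\lambda|\zeta|^2\big),$$
by property 1. Since $\kappa=O(s^2)$ and $\|\mathbb A\|=O(s^{48})$, condition (3) holds.

We analyze (4) with $\chi_r$ replaced by $\omega_r+\psi_r$. Step 6 shows that this replacement does not change the relevant part of the trajectory.

By (6), each driving load increases to $\bar u_r$, with
$$\bar u_r-u_r(t)\le\bar u_r\,e^{-\delta_1^2t/(16M)} .$$
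From now on, the vector $u$ contains only the chain loads, and $y_j=\psi_j(u_j)$. They satisfy
$$\dot u=A(y-\bar q)+f(t)e_1,\qquad f=\frac1{9sQ\sqrt\lambda}\sum_{r\in\mathcal D}\dot u_r\ge0 .$$

Set $U_1=\int_0^\infty f$, so that $QM\le\delta_1U_1\le8QM$. Set also $U_{k+1}=\rho_kU_k$ and $t_1=16sM/\delta_1^2$. Property 2, the bound $N\le6s$ and the decay above give
$$\delta_kU_k\asymp s^{12}M\quad(1\le k\le N),\qquad\int_{t_1}^\infty f\le e^{-s}U_1.\tag{7}$$

In phase $k$, we write $w=y-q^k$. By property 3,
$$\dot u=v^k+Aw+fe_1,\qquad w_k=y_k\ge0,\qquad w_{k+1}\ge0.\tag{8}$$
We use the functions
$$G_j^k(u)=\int_0^{u_j}\big(q_j^k-\psi_j(\xi)\big)\,d\xi,\qquad F^k(u)=\sum_{j=1}^{N+1}\big(q_j^ku_j^++(m_j-q_j^k)u_j^-\big).$$
Along the flow, $\dot G_j^k=-w_j\dot u_j$. By (5), the $j$th term of $F^k$ differs from $G_j^k$ by $O(sM)$. Property 3 gives
$$q_j^k\ge0,\qquad m_j-q_j^k\ge\tfrac18,\qquad q^k_{N+1}\ge\tfrac14,\tag{9}$$
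so every term of $F^k$ is nonnegative.

**Step 4: loading the first population.** On $[0,t_1]$, use (8) with $k=1$. By property 1,
$$\frac d{dt}\sum_jG_j^1\le-\langle Aw,w\rangle+\beta_1w_1\le-\frac{|Aw|^2}\kappa+\frac{\kappa\beta_1^2}4 .$$
Integration gives
$$F^1(u(t_1))+\frac1\kappa\int_0^{t_1}|Aw|^2=O(s^3M).\tag{10}$$
By the Cauchy–Schwarz inequality, $\int_0^{t_1}|Aw|=O(s^3M/\delta_1)$. Also $t_1|v^1|=O(sM/\delta_1)$. Hence
$$u(t)=\Big(\int_0^tf\Big)e_1+O(s^{-9}U_1)\qquad(0\le t\le t_1).\tag{11}$$
In particular, $u(t_1)=U_1e_1+O(s^{-9}U_1)$.

**Step 5: passing the load along the chain.** Put $\Theta=s^6M$, so that $\Theta/\delta_k=O(s^{-6}U_k)$. Phase $k$ starts at $t_k$. It ends at $t_{k+1}$, defined as the first later time at which $u_k=\Theta/\delta_k$, or as $t_k+3U_k/\beta_k$ if that is earlier. In the first case, we say that the phase *ends normally*.

We argue by induction on $k<N$. Assume that all earlier phases ended normally and that
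$$|u_k(t_k)/U_k-1|\le\tfrac12.\tag{12}$$

*Dissipation.* During phase $k$, we have $u_k\ge\Theta/\delta_k$, so (5) gives $y_k\le2s^{-6}\delta_k$. The phase lasts at most $6U_k/\delta_k$. Thus $\int y_k^2=O(M)$ over the phase. Properties 3 and 4 give $-w_1\le q_1^k\le8\delta_1$. Therefore, by (8),
$$\frac d{dt}\sum_{j\ne k}G_j^k\le-\langle Aw,w\rangle+y_k|Aw|+8\delta_1f\le-\frac{|Aw|^2}{2\kappa}+\frac\kappa2y_k^2+8\delta_1f .$$
The $k$th term of $F^k$ vanishes throughout the phase. Integrating and using (7), we obtain
$$F^k(u(t_{k+1}))+\frac1{2\kappa}\int_{t_k}^{t_{k+1}}|Aw|^2\le F^k(u(t_k))+O(s^2M).\tag{13}$$

*Change of phase.* For $i<k$, compare $F^{i+1}$ and $F^i$ at time $t_{i+1}$. The $i$th term of $F^{i+1}$ is at most $4\Theta$, by property 4. The other coefficients of $u_j^+$ with $j\le N$ do not increase, except for a factor of at most $2$ when $i=n$. By (9), the remaining coefficients are at least $\frac18$, and they change by at most $|q^{i+1}-q^i|_\infty\le18\delta_i$. Hence
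$$F^{i+1}(u(t_{i+1}))\le\alpha_iF^i(u(t_{i+1}))+4\Theta,$$
where $\alpha_i=1+144\delta_i$, doubled when $i=n$.

The product of all $\alpha_i$ is at most $2e^{144}$. Starting from (10) and using (13) in phases $1,\dots,k$, we conclude that both sides of (13) are $O(s\Theta)$, with a constant independent of $k$.

*Tracking.* By the Cauchy–Schwarz inequality and (7),
$$\int_{t_k}^{t_{k+1}}|Aw|=O\Big(\sqrt{s^3\Theta\,U_k/\delta_k}\Big)=O(s^{-3/2}U_k).$$
Thus, during phase $k$,
$$u(t)=u(t_k)+(t-t_k)v^k+\Big(\int_{t_k}^tf\Big)e_1+O(s^{-3/2}U_k).\tag{14}$$
The integral affects coordinates $k$ and $k+1$ only when $k=1$, and then it is at most $e^{-s}U_1$.

If the phase lasted $3U_k/\beta_k$, then (12) and (14) would make $u_k$ negative. So the phase ends normally, and
$$\beta_k(t_{k+1}-t_k)=u_k(t_k)+O(s^{-3/2}U_k).\tag{15}$$

We also have $|u_{k+1}(t_k)|=O(s^{-5}U_{k+1})$. For $k=1$, this follows from (11). For $k\ge2$, both coefficients of coordinate $k+1$ in $F^{k-1}$ are at least $\delta_{k+1}$, so
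$$\delta_{k+1}|u_{k+1}(t_k)|\le F^{k-1}(u(t_k))=O(s\Theta).$$
Coordinate $k+1$ of (14), together with (15), now gives
$$\frac{u_{k+1}(t_{k+1})}{U_{k+1}}=\frac{u_k(t_k)}{U_k}+O(s^{-3/2}).$$
There are fewer than $6s$ phases, so these errors sum to $O(s^{-1/2})$. This proves (12) for $k+1$ and completes the induction.

**Step 6: conclusion.** By (11) and (14), for $t\le t_N$,
$$|u(t)|=O\Big(\sum_kU_k\Big)=O(sQM/\delta_\circ)=O(sY/Q)<Y .$$
The driving loads stay in $[0,Y]$. Hence the modified system coincides with (4) on $[0,t_N]$.

By (12), (15) and $\beta_{n+1}\le\frac16$, phase $n+1$ lasts at least $U_{n+1}\asymp QM/\delta_\circ\asymp4^s/Q$. So $t_N\ge2^s$. At that time $u_N\ge U_N/2$, and (5) and (7) give $y_N=O(s^{-12})$. Therefore
$$\bar x_N-x_N(t_N)=\delta_N-y_N(t_N)>1/25.\qquad∎$$

**Remark 1.** For the entropy and the even split, the error is a relapse after apparent convergence. Since $D(\bar\vartheta,\vartheta_0)\le2P$, equation (2) gives $\int_0^\infty|\vartheta-\bar\vartheta|^2\le2P^3$. So the flow comes within $(2P^32^{-s})^{1/2}$ of the equilibrium before time $2^s$. Later, one population nearly abandons a route that should carry at least $1/24$ of its traffic. The same integral bound shows that time averages of this flow converge at a polynomial rate. Theorem 1 concerns the trajectory itself, as does the convergence theorem of [1].

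## IV. Coupled Wardrop Solver

The construction above uses the fact that each population responds only to its own load. We now choose a kernel for which a large load slows the motion in every direction.

Fix $\nu\ge2$ and $\varepsilon\in(0,1]$. Let $R=R_0(\nu/\varepsilon)^8$, where $R_0$ is a sufficiently large absolute constant. Define
$$b(\vartheta)=\sum_{i=1}^d\frac1{\vartheta_i},\qquad\varphi(b)=R^{11}e^{b^2-R^2},\qquad h(\vartheta)=\tfrac12|\vartheta|^2+\varphi(b(\vartheta)).\tag{16}$$
The sum runs over all populations and edges. We have $\nabla^2h\succeq I$, and $h\to\infty$ at the boundary of the bounded set $\mathcal A$. Hence $h$ is a kernel.

**Theorem 2.** *Consider any $\nu$-regular problem, and let all entries of $\vartheta_0\in\mathcal A^\circ$ be at least $1/\nu$. The HRF with kernel (16) converges to the Wardrop equilibrium, and*
$$T(\varepsilon)\le R^{20}=O\big((\nu/\varepsilon)^{160}\big).$$

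*Proof.* We will use
$$b(\vartheta_0)\le\nu^2,\qquad(\operatorname{diam}\mathcal A)^2\le\nu^3,\qquad|\nabla b|\le b^2,\qquad2\nu^{-3}I\preceq\nabla^2b\preceq2b^3I .$$
Fix $T\ge R^{20}$, and put
$$a=\max\Big\{R,\ \max_{t\le T}b(\vartheta(t))\Big\}.$$
Let $p$ solve the variational inequality on the compact convex set $\mathcal A_a=\{\vartheta\in\mathcal A^\circ:b(\vartheta)\le a\}$. The trajectory lies in this set up to time $T$. So (2) and strong monotonicity give
$$\frac d{dt}D(p,\vartheta(t))\le-\frac{|\vartheta(t)-p|^2}\nu\qquad(t\le T).\tag{17}$$
The point $z=\bar\vartheta+(\nu^2/a)(\vartheta_0-\bar\vartheta)$ belongs to $\mathcal A_a$. The variational inequalities for $\bar\vartheta$ and $p$ then yield
$$|p-\bar\vartheta|^2\le\nu\langle c(p),p-\bar\vartheta\rangle\le\nu\langle c(p),z-\bar\vartheta\rangle\le\nu^6/a.\tag{18}$$
It remains to bound $|\vartheta(T)-p|$.

**Case 1: $a=R$.** On $\mathcal A_R$, we have $I\preceq\nabla^2h\preceq R^{18}I$. Thus (17) gives $\dot D\le-D/R^{19}$, and
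$$|\vartheta(T)-p|^2\le R^{18}\nu^3e^{-R}\le1/a .$$

**Case 2: $a>R$.** We show that reaching level $a$ dissipates so much energy that the trajectory cannot retreat far from that level.

Choose $t''\le T$ with $b(\vartheta(t''))=a$. Let $t'$ be the last earlier time at which $b=a-1/a$. On $[t',t'']$, we have $\varphi(b)\ge e^{-2}\varphi(a)$, and so
$$\nabla^2h\succeq4b\,\varphi(b)\nu^{-3}I\succeq\varphi(a)I .$$
By (1), the speed on this interval is at most $\nu/\varphi(a)$.

Since $|\nabla b|\le a^2$ on $\mathcal A_a$, the points $\vartheta(t')$ and $\vartheta(t'')$ are at least $a^{-3}$ apart. One of them is therefore at least $a^{-3}/2$ from $p$. By the speed bound, the trajectory spends time at least $a^{-3}\varphi(a)/(4\nu)$ at distance at least $a^{-3}/4$ from $p$. Hence
$$\frac1\nu\int_0^T|\vartheta-p|^2\ge\frac{\varphi(a)}{64\nu^2a^9}\ge\frac{3\varphi(a)}{a^{10}}.\tag{19}$$

Consider
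$$\Lambda(t)=h(p)-D(p,\vartheta(t))=h(\vartheta)+\langle\nabla h(\vartheta),p-\vartheta\rangle .$$
The quadratic part of $h$ contributes $\frac12|p|^2-\frac12|p-\vartheta|^2$, which has absolute value at most $\nu^3/2$. At $t=0$, the other part contributes at least $-2\nu^8R^{11}e^{\nu^4-R^2}\ge-1$. Thus $\Lambda(0)\ge-\nu^3$, and (17) and (19) give
$$\Lambda(T)\ge3\varphi(a)a^{-10}-\nu^3 .$$

Now write $b=b(\vartheta(T))$ and $\varrho=|\vartheta(T)-p|$. Strong convexity gives
$$\langle\nabla b(\vartheta(T)),p-\vartheta(T)\rangle\le a-b-\nu^{-3}\varrho^2 .$$
Since $\varphi'(b)=2b\varphi(b)$, it follows that
$$\Lambda(T)\le\nu^3+\varphi(b)\big[1+2b(a-b)-2b\nu^{-3}\varrho^2\big].$$
The function $\varphi(a)/a^{11}$ increases on $[R,\infty)$, so $\varphi(a)a^{-10}\ge a\ge\nu^3$. Comparing the two bounds on $\Lambda(T)$, we get
$$\varphi(b)\big[1+2b(a-b)-2b\nu^{-3}\varrho^2\big]\ge\varphi(a)a^{-10}.\tag{20}$$

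The bracket is at most $a^2$. Therefore $a^2-b^2\le12\log a$, which implies $b\ge a/2$ and $2b(a-b)\le12\log a$. By (20), the bracket is also positive. Hence
$$\varrho^2\le13\nu^3\,\frac{\log a}a .$$

In both cases, (18) now gives
$$|\vartheta(T)-\bar\vartheta|\le5\nu^3\sqrt{\frac{\log a}a}\le\nu^3a^{-3/8}\le\varepsilon.\tag{21}$$

Finally, we prove convergence. If $b(\vartheta(t))$ is unbounded, then $a\to\infty$ as $T\to\infty$, and (21) applies. Otherwise, the whole trajectory lies in one set $\mathcal A_a$, on which $\nabla^2h$ is bounded. As in Case 1, it converges to the corresponding point $p$. Since $\nabla h(\vartheta(t))$ is bounded, averaging (1) in time gives $\Pi c(p)=0$. Hence $p=\bar\vartheta$. ∎

**Remark 2.** The coupled solver keeps the linear algebra of [1]. The Hessian of (16) is diagonal plus rank one. Each population therefore follows the formula of [1] on its own subgraph, with diagonal metric $1+2\varphi'(b)\vartheta_i^{-3}$ and modified costs $c_i-\eta\vartheta_i^{-2}$. Here $\eta=\varphi''(b)\langle\nabla b,\dot\vartheta\rangle$ is determined by one scalar linear equation. Apart from the costs, the populations interact only through the two scalars $b$ and $\eta$.

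## V. Conclusion

We determined whether the convergence theorem of [1] can be strengthened to a polynomial settling bound by changing the Legendre function. Consider the two-route network with the even initial split, $P^2$-regular costs and accuracy $1/P$. For large $P$, every population-wise kernel has worst-case settling time at least $2^{\lfloor P^{1/50}\rfloor}$, whereas the coupled kernel (16) has settling time $P^{O(1)}$.

The lower bound does not cover metrics that depend on the costs or on time, or methods that average or stop the trajectory. The coupled kernel depends on the target accuracy. Whether one kernel can give a polynomial bound for all accuracies at once remains open.
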